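# Linear and Quadratic Programming with Few Quasidefinite Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior-point method for a linear or convex quadratic program works with a quasidefinite matrix of order $N$ in which only the diagonal changes. To halve the duality gap, the classical short-step method factors this matrix $O(\sqrt N)$ times. Karmarkar's partial updating avoids these factorizations at the price of $O(N)$ rank-one updates. It is shown here that, in exact arithmetic and from a well-centered feasible point, $O(1)$ factorizations and $O(N^{2/3}\log^3N)$ solves and diagonal updates suffice. With $O(k)$ factorizations, $1\le k\le\sqrt N$, the second bound falls by a factor $k^{1/3}$. For fixed $c,\eta>0$, a *bounded* number of factorizations and $O(N^{2/3+\eta})$ solves and updates reduce the gap by the factor $N^{-c}$.

The method is deterministic, works in any static pivot order, and applies to monotone linear complementarity problems. It lets the diagonal be wrong by a factor of about $N^{1/3}$, and it follows a path along which few entries exceed this tolerance.

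**Key words.** quasidefinite matrices, interior-point methods, partial updating, linear complementarity

**AMS subject classifications.** primary 90C51; secondary 65F05, 90C05, 90C20

## 1. Introduction

A symmetric matrix of order $N=m+n$ is *quasidefinite* if it can be written as

$$K=\begin{bmatrix}-E&A^T\\A&F\end{bmatrix}$$

with $E$ and $F$ positive definite. Vanderbei [16] proved that such a matrix has an $LDL^T$ factorization in every symmetric ordering. In an interior-point method for linear or quadratic programming only the diagonal of $K$ varies. The ordering and the symbolic pattern of $L$ can therefore be fixed in advance.

Let $S$ be the number of entries in this pattern, diagonal included, and let $W$ be the sum of the squares of its column counts. Three operations are then available:

- a *factorization*, with an arbitrary new diagonal, costs $O(W)$;
- a *solve* with the current factors costs $O(S)$;
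- an *update*, which changes one diagonal entry, costs $O(S)$ (Theorem 1.1).

The ratio $W/S$ can be of order $N$. The purpose of [16] was to make each factorization cheap. We ask how far factorizations can be avoided.

The table shows the work needed to reduce the duality gap by a constant factor, with constants and logarithms omitted.

| Method | Factorizations | Solves and updates |
|---|---|---|
| Short steps [11], [13] | $\sqrt N$ | $\sqrt N$ |
| Short steps with Karmarkar's partial updating [10], [7], [11], [13] | one in all | $N$ |
| Partial updating with restarts [15], [8] | $k$ | $N/k$ |
| Long steps with an explicit inverse [9] | $1$ | $N$, to form the inverse |
| This paper | $1$ | $N^{2/3}$ |
| This paper, $k\le\sqrt N$ | $k$ | $N^{2/3}/k^{1/3}$ |

To our knowledge, no earlier method with so few factorizations has a proved bound polynomially below $N$. This threshold is a natural one, since $N$ solves determine the whole inverse. Factorizations are also reused in quasi-Newton interior-point methods [6] and in splitting methods such as [14], but without a comparable guarantee.

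The closest work is that of Jiang, Kyng, and Zöcklein [9]. They write a long step as a fixed-point equation in the difference of the scaled primal and dual variables, and they use the classical fact that this difference has $\ell_1$ norm $O(N)$. We take both ideas from them.

What is new is the path. The hyperbolas that define the central path are replaced by curves with logarithmic tails. On such a curve, a variable that grows by a factor $r$ calls for a change of about $r$, rather than $r^2$, in its diagonal entry. The resulting path has total $\ell_1$ variation $O(N\log N)$, and it can be traversed in about $N^{1/3}$ stages of about $N^{1/3}$ solves each. Each diagonal entry takes only three values along the way.

All results are for exact arithmetic. We do not improve the running times obtained by fast matrix multiplication for dense problems [9], or by special data structures for small treewidth and small separators [3], [4], [8]. Our bounds assume nothing about the pattern or the ordering.

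We first record why updates are cheap. The recurrence is known [1], [2], and Vanderbei's theorem ensures that it cannot break down.

**Theorem 1.1.** *Let $K$ and $K'$ be quasidefinite and differ in one diagonal entry. In any fixed ordering, the factorization of $K'$ can be obtained from that of $K$ in $O(S)$ operations.*

*Proof.* Apply the permutation and write $K'=\sum_jd_jl_jl_j^T+\alpha vv^T$, where $l_j$ is the $j$th column of $L$ and $v$ is a coordinate vector. Suppose that the columns before $j$ are final and that $v$ fits the pattern of $l_j$. Then $d_j'=d_j+\alpha v_j^2$ is the $j$th pivot of $K'$, so it is nonzero by [16, Theorem 2.1]. Put

$$v'=v-v_jl_j,\qquad l_j'=l_j+\frac{\alpha v_j}{d_j'}v',\qquad \alpha'=\frac{\alpha d_j}{d_j'}.$$

Expanding gives $d_jl_jl_j^T+\alpha vv^T=d_j'l_j'l_j'^T+\alpha'v'v'^T$. The vector $v'$ lies in the subdiagonal pattern of $l_j$, and hence fits the column of the parent of $j$ in the elimination tree. We continue with that column. No column is visited twice. □

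Section 2 states and proves the main result, and §3 applies it to linear and quadratic programming. An example is given in §4, and conclusions are drawn in §5.

## 2. The main result

Let $N\ge2$, let $q\in\mathbb R^N$, and let $M\in\mathbb R^{N\times N}$ satisfy $z^TMz\ge0$ for all $z$. Any two solutions of $s=Mz+q$ then satisfy

$$(z-z')^T(s-s')\ge0. \tag{2.1}$$

We call $(z,s)$ *feasible* if $s=Mz+q$ and $z,s>0$. Its *gap* is $z^Ts$, and it is *$\nu$-centered* if $z_is_i\ge z^Ts/\nu$ for all $i$. In this section, factorizations, solves, and updates refer to $M+\Theta$, where $\Theta=\operatorname{diag}(\theta_i)$ is positive. The algorithm has no other access to $M$.

**Theorem 2.1.** *Let $0<\delta<1$, $\rho=1-\delta$, and $\nu=130N/\rho^3$. From a $\nu$-centered feasible pair with gap $G$, one can deterministically compute a $\nu$-centered feasible pair with gap at most $\rho^{1/4}G$, using one factorization and*

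$$O\!\left((1+\delta^2N)^{2/3}\,\rho^{-6}\log^3\frac N{\delta\rho}\right)$$

*solves and updates. The remaining work is $O(N\log(N/\rho))$ per solve.*

We call this computation a *phase*. Its inner iteration is Peaceman–Rachford splitting, whose contraction estimate is standard [12], [5]. Write $\|p\|^2=\sum_ip_i^2/\theta_i$.

**Lemma 2.2.** *For each $i$, let $C_i$ be the graph of a continuous piecewise linear function on $\mathbb R$ with slopes in $[-\Lambda\theta_i,-\theta_i/\Lambda]$. Then $s=Mz+q$ has exactly one solution $(z^*,s^*)$ with $(z_i^*,s_i^*)\in C_i$ for all $i$. Starting from any solution $(z^0,s^0)$ of $s=Mz+q$, $T$ solves produce a solution $(z,s)$ with*

$$\big(\|\Theta(z-z^*)\|^2+\|s-s^*\|^2\big)^{1/2}\le(1-1/\Lambda)^T\,\|\Theta(z^0-z^*)+(s^0-s^*)\|.$$

*Proof.* The matrix $M+\Theta$ is nonsingular. A solution of $s=Mz+q$ is therefore determined by $p=\Theta z+s$, and it is recovered by one solve:

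$$(M+\Theta)z=p-q,\qquad s=p-\Theta z.$$

Given $p$, recover $(z,s)$, find the point $(\hat z_i,\hat s_i)\in C_i$ with $\theta_i\hat z_i-\hat s_i=\theta_iz_i-s_i$, and put $p^+=\Theta\hat z+\hat s$. The fixed points of $p\mapsto p^+$ correspond exactly to the pairs sought.

For the difference of two solutions,

$$\|\Theta\Delta z\pm\Delta s\|^2=\|\Theta\Delta z\|^2+\|\Delta s\|^2\pm2\Delta z^T\Delta s.$$

By (2.1), the map $p\mapsto\Theta z-s$ is nonexpansive, and $\|\Theta\Delta z\|^2+\|\Delta s\|^2\le\|\Delta p\|^2$. On a piece of $C_i$ with slope $-k$, the map $\theta_i\hat z_i-\hat s_i\mapsto\theta_i\hat z_i+\hat s_i$ has slope $(\theta_i-k)/(\theta_i+k)$. Its magnitude is at most $(\Lambda-1)/(\Lambda+1)\le1-1/\Lambda$. The contraction principle completes the proof. □

**The path.** Let $(z^0,s^0)$ be the pair given in Theorem 2.1 and put $w_i=z_i^0s_i^0$. Thus $\sum_iw_i=G$ and $w_i\ge G/\nu$. Let $\lambda\ge16$ and $\ell$ be the least integers with

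$$\lambda^3\ge6\delta^2\nu,\qquad 2^\ell\ge\lambda^3,$$

and put $\gamma=\rho^2/(8\ell)$.

Take knots $b_j=4(2^j-1)$ for $0\le j\le\ell$, and note that $b_\ell\ge\lambda^3$. Let $u$ and $v$ be the piecewise linear functions with

$$u(b_j)=2^{-j},\qquad v(b_j)=1-\frac j{2\ell},$$

continued beyond $b_\ell$ with their last slopes. Define

$$g=(1-\rho/4)\,u+(\rho/4)\,v.$$

Then $g(0)=1$. The interval $[b_j,b_{j+1}]$ has length $b_j+4$, and across it $g$ drops by at least $\rho/(8\ell)$ and at most $1/2$. Hence

$$\frac{\gamma}{\rho(r+4)}\le-g'(r)\le\frac18\quad(r\ge0),\qquad -g'(r)\le\frac1{r+4}\quad(r\le b_\ell). \tag{2.2}$$

On $[0,b_\ell]$ we also have

$$\frac4{r+4}\le u\le g\le u+\frac\rho4(1-u),\qquad ru\le8(1-u). \tag{2.3}$$

Indeed, $u\le v\le1$ at the knots. On each interval, $(r+4)u=4(1+x)(1-x/2)$ for some $x\in[0,1]$, and this lies in $[4,9/2]$. The last inequality in (2.3) follows from $u=1-r/8$ when $r\le4$, and from $(r+8)u\le\frac32\cdot\frac92<8$ when $r\ge4$.

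Call an index $i$ *large* if $w_i\ge\rho G/(130N)$, and *small* otherwise. For $0\le t\le\delta$, put $\kappa_i(t)=1-t$ for large $i$ and $\kappa_i(t)=1$ for small $i$. Define

$$X_{i,t}(a)=\kappa_i(t)\,g(|a|)+\max(a,0),$$

$$C_i(t)=\big\{\big(z_i^0X_{i,t}(a),\ s_i^0X_{i,t}(-a)\big):a\in\mathbb R\big\}.$$

The parameter of a point on this curve is $a=z_i/z_i^0-s_i/s_i^0$. By (2.2),

$$\frac78\le X_{i,t}'(a)\le1\quad(a>0),\qquad \frac\gamma{|a|+4}\le X_{i,t}'(a)\le-g'(|a|)\quad(a<0). \tag{2.4}$$

Each $C_i(t)$ is thus the graph of a strictly decreasing function with finitely many linear pieces. By Lemma 2.2, there is a unique solution $(z(t),s(t))$ of $s=Mz+q$ on these curves. Let $a_i(t)$ be its parameters. Uniqueness gives $a(0)=0$.

The next three lemmas show that few coordinates of this path are large, that its end point makes progress, and that it moves slowly.

**Lemma 2.3.** *For $0\le t\le\delta$,*

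$$\sum_{|a_i(t)|\ge4}w_i|a_i(t)|\le6\delta^2G,\qquad \sum_{|a_i(t)|\ge4}|a_i(t)|\le\lambda^3.$$

*Moreover, $z_i(t)/z_i^0$ and $s_i(t)/s_i^0$ lie in $[\rho/\lambda^3,\,1+\lambda^3]$.*

*Proof.* Put $r_i=|a_i(t)|$ and $e_i=1-\kappa_i(t)g(r_i)$. The two ratios in the statement are $1-e_i$ and $1+r_i-e_i$, in some order. Applying (2.1) to $(z(t),s(t))$ and $(z^0,s^0)$ gives

$$\sum_iw_ie_i(r_i-e_i)\le0. \tag{2.5}$$

As a function of $r_i$, the quantity $e_i$ starts in $[0,\delta]$ and increases with slope at most $1/8$. A term of (2.5) is negative only if $r_i<e_i$, which forces $e_i\le8\delta/7$. The negative terms therefore total at least $-\frac{64}{49}\delta^2G$.

If $r_i\ge4$, then $e_i\ge1-g(4)\ge3/8$ and $r_i-e_i\ge5r_i/8$. Since $\frac{64}{15}\cdot\frac{64}{49}<6$, the first bound follows. The second follows from $w_i\ge G/\nu$. In particular $r_i\le\lambda^3\le b_\ell$, and (2.3) gives the last assertion. □

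**Lemma 2.4.** *The pair $(z(\delta),s(\delta))$ has gap at most $\rho^{1/2}G$, and each of its products is at least $G/\nu$.*

*Proof.* Keep the preceding notation with $t=\delta$, and write the $i$th product as $w_i\pi_i$, where

$$\pi_i=(1-e_i)(1+r_i-e_i).$$

From $g\ge4/(r+4)$ we get $g(g+r)\ge1$, and so $\pi_i\ge\kappa_i(\delta)^2$. The product of a small index does not decrease. The product of a large index is at least $\rho^3G/(130N)=G/\nu$. This proves the second assertion.

For a large index, both $e=1-\rho g(r)$ and $r-e$ increase with $r$. Let $e_*$ be the value of $e$ at the point where $r-e=0$. Then $\delta\le e_*\le2\delta$ and $(e_i-e_*)(r_i-e_i)\ge0$. With $\beta=\rho/e_*\ge\rho/(2\delta)$, we obtain

$$\pi_i\le\rho(1+r_i-e_i)\le\rho+\beta e_i(r_i-e_i). \tag{2.6}$$

For a small index, $e_i=1-g$ and $0\le r_i-e_i\le r_i$, where $g$ and $u$ are evaluated at $r_i$. Hence

$$\pi_i\le1+g\cdot(r_i-e_i)\le1+\beta e_i(r_i-e_i)+r_i\max(g-\beta e_i,0).$$

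By (2.3), $e_i\ge\frac34(1-u)$, and therefore

$$g-\beta e_i\le u-\Big(\frac{3\rho}{8\delta}-\frac\rho4\Big)(1-u)\le u-\frac\rho{8\delta}(1-u).$$

If this is positive, then $1-u=\rho(1-u)+\delta(1-u)\le8\delta u+\delta(1-u)\le8\delta$. In that case $r_i(g-\beta e_i)\le r_iu\le64\delta$ by (2.3). So in all cases

$$\pi_i\le\rho+65\delta+\beta e_i(r_i-e_i). \tag{2.7}$$

The small indices have total weight at most $\rho G/130$. Summing (2.6) and (2.7) with weights $w_i$ and using (2.5), we find that the gap is at most $\rho(1+\delta/2)G\le\rho^{1/2}G$. □

Put $J=\lceil60\lambda/\gamma\rceil$ and $t_j=j\delta/J$.

**Lemma 2.5.** *Fix $1\le j\le J$. Write $a=a(t_{j-1})$, $a'=a(t_j)$, $\Delta=a'-a$, and $B_i=4+\max(|a_i|,|a_i'|)$. Then*

$$\sum_i\frac{\Delta_i^2}{B_i}\le\frac\lambda{100},\qquad |\Delta_i|\le\frac{\lambda+|a_i|}{15}.$$

*Proof.* Let $h=\delta/J$. Fix $i$, let $X=X_{i,t_{j-1}}$, and put

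$$\xi=X(a_i')-X(a_i),\qquad \sigma=X(-a_i)-X(-a_i').$$

Since $X(a)-X(-a)=a$, we have $\xi+\sigma=\Delta_i$. By (2.4), both numbers have the sign of $\Delta_i$ and magnitude at least $\gamma|\Delta_i|/B_i$. One of them has magnitude at least $|\Delta_i|/2$, so $\xi\sigma\ge\gamma\Delta_i^2/(2B_i)$.

Between $t_{j-1}$ and $t_j$, the ratios $z_i/z_i^0$ and $s_i/s_i^0$ change by $d+\xi$ and $d-\sigma$, where

$$d=\big(\kappa_i(t_j)-\kappa_i(t_{j-1})\big)\,g(|a_i'|),\qquad |d|\le h.$$

The product of these changes satisfies

$$(d+\xi)(d-\sigma)\le-\frac{\gamma\Delta_i^2}{2B_i}+h|\Delta_i|+h^2\le-\frac{\gamma\Delta_i^2}{4B_i}+\frac{2h^2B_i}\gamma.$$

By (2.1), the sum of the left-hand sides with weights $w_i$ is nonnegative. Lemma 2.3 gives $\sum_iw_iB_i\le8G+12G$. Using $w_i\ge G/\nu$, we conclude that

$$\sum_i\frac{\Delta_i^2}{B_i}\le\frac{160\,\nu h^2}{\gamma^2}\le\frac{160\lambda^3}{6(\gamma J)^2}\le\frac\lambda{100}.$$

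In particular, $|\Delta_i|\le(\lambda B_i)^{1/2}/10\le(\lambda+B_i)/20$. Since $B_i\le4+|a_i|+|\Delta_i|$ and $\lambda\ge16$, the second bound follows. □

**The algorithm.** Each index carries a state $\chi_i\in\{-1,0,1\}$. The state determines a diagonal entry and an interval:

$$\theta_i=\frac{s_i^0}{z_i^0}\,\lambda^{-2\chi_i},\qquad I_0=[-5\lambda,5\lambda],\qquad I_{\pm1}=\pm[\lambda,\lambda^3].$$

Put

$$\Lambda=\frac{6\lambda}\gamma,\qquad \epsilon_0=\frac{\delta\rho}{20\lambda^3},\qquad T=\Big\lceil\Lambda\log\frac{2\lambda^5\sqrt\nu}{\epsilon_0}\Big\rceil.$$

Set all states to $0$ and factor $M+\Theta$. For $j=1,\dots,J$, perform the following *stage*.

1. Let $\hat C_i$ be the arc of $C_i(t_j)$ with parameter in $I_{\chi_i}$, extended at both ends by half-lines of slope $-\theta_i$.
2. Starting from $(z^0,s^0)$, run $T$ iterations of Lemma 2.2 on the curves $\hat C_i$. Call the result $(z,s)$, and put $\tilde a_i=z_i/z_i^0-s_i/s_i^0$.
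3. If $\chi_i=0$ and $|\tilde a_i|\ge4\lambda$, set $\chi_i=\operatorname{sign}\tilde a_i$. If $\chi_i\ne0$ and $\chi_i\tilde a_i\le2\lambda$, set $\chi_i=0$. Make one update for each changed state.

The output is the last pair $(z,s)$.

*Proof of Theorem 2.1.* We first check that Lemma 2.2 applies in step 2. By (2.2) and (2.4), at a parameter $0<a\le\lambda^3$ the curve $C_i(t)$ has slope $-(s_i^0/z_i^0)k$, where

$$\frac\gamma{a+4}\le k\le\frac2{a+4}.$$

At $-a$, the factor $k$ is replaced by $1/k$. On $I_0$ this factor lies in $[1/\Lambda,\Lambda]$. On $I_1$ we have $\lambda^2k\in[\gamma/(2\lambda),2\lambda]$, and $I_{-1}$ is symmetric. All slopes of $\hat C_i$ therefore lie in $[-\Lambda\theta_i,-\theta_i/\Lambda]$.

Next we show by induction that, at the start of stage $j$,

$$|a_i(t_{j-1})|\le4\lambda+1\ \text{ if }\chi_i=0,\qquad \chi_ia_i(t_{j-1})\ge2\lambda-1\ \text{ if }\chi_i\ne0. \tag{2.8}$$

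This holds for $j=1$. Given (2.8), Lemmas 2.3 and 2.5 imply that $a_i(t_j)\in I_{\chi_i}$ for all $i$. Thus $(z(t_j),s(t_j))$ lies on the curves $\hat C_i$, and by uniqueness it is the limit of the iteration in step 2.

We have $\theta_i(z_i^0)^2=w_i\lambda^{-2\chi_i}$ and $(s_i^0)^2/\theta_i=w_i\lambda^{2\chi_i}$. By Lemma 2.3, the initial error in Lemma 2.2 is at most $2\lambda^4\sqrt G$. Consequently,

$$\frac{|z_i-z_i(t_j)|}{z_i^0},\ \frac{|s_i-s_i(t_j)|}{s_i^0}\ \le\ 2\lambda^5\sqrt\nu\,(1-1/\Lambda)^T\le\epsilon_0. \tag{2.9}$$

In particular $|\tilde a_i-a_i(t_j)|\le1$, and step 3 restores (2.8).

Now consider the output. It satisfies $s=Mz+q$ exactly. By (2.9) and Lemma 2.3, its entries agree with those of $(z(\delta),s(\delta))$ to relative error $\delta/20$, so it is feasible. Since $\rho^{1/4}\le1-\delta/4$, Lemma 2.4 gives

$$z^Ts\le(1+\delta/20)^2\rho^{1/2}G\le\rho^{1/4}G,\qquad z_is_i\ge(1-\delta/20)^2\,\frac G\nu\ge\frac{\rho^{1/4}G}\nu.$$

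Hence the output is $\nu$-centered and has the required gap.

It remains to count operations. An index leaves state $0$ only when $|a_i|\ge4\lambda-1$, and it returns only when $|a_i|\le2\lambda+1$. At each update of index $i$, the quantity $\max(|a_i|-4,0)$ has therefore changed by at least $\lambda$ since the previous update of $i$, or since the start.

In one stage, these quantities change in total by at most $\sum_{B_i\ge8}|\Delta_i|$. Lemma 2.3 gives $\sum_{B_i\ge8}B_i\le4\lambda^3$. By Lemma 2.5 and the Cauchy–Schwarz inequality,

$$\sum_{B_i\ge8}|\Delta_i|\le\Big(\frac\lambda{100}\cdot4\lambda^3\Big)^{1/2}=\frac{\lambda^2}5.$$

So there are at most $J\lambda/5$ updates. The number of solves is

$$JT=O\Big(\frac{\lambda^2}{\gamma^2}\log\frac N{\delta\rho}\Big).$$

Substituting $\lambda=O\big((1+\delta^2N)^{1/3}/\rho\big)$ and $1/\gamma=O\big(\rho^{-2}\log(N/\rho)\big)$ gives the stated bound. Each curve has $O(\ell)$ linear pieces, which accounts for the remaining work. □

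Repeating the phase gives the bounds announced in the introduction.

**Corollary 2.6.** *Suppose that a $130N$-centered feasible pair is given.*

(a) *For $1\le k\le\sqrt N$ and $0<\epsilon\le1/2$, the gap can be reduced by the factor $\epsilon$ with $O(k\log(1/\epsilon))$ factorizations and*

$$O\big(N^{2/3}k^{-1/3}\log^3N\,\log(1/\epsilon)\big)$$

*solves and updates.*

(b) *For fixed $c,\eta>0$, the gap can be reduced by the factor $N^{-c}$ with $\lceil28c/\eta\rceil$ factorizations and $O(N^{2/3+\eta})$ solves and updates.*

*Proof.* Take $\delta=1/(2k)$ for (a), and $\rho=N^{-\eta/7}$ for (b). □

## 3. Application to linear and quadratic programming

Consider the problem

$$\begin{array}{ll}\text{minimize}&c^Tx+\frac12x^TQx\\ \text{subject to}&Ax\ge b,\quad x\ge0,\end{array} \tag{3.1}$$

where $A$ is $m\times n$ and $Q$ is symmetric positive semidefinite, possibly zero. Equality constraints and free variables can be split in the usual way. With multipliers $y$, put

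$$z=\begin{bmatrix}x\\y\end{bmatrix},\qquad M=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

The optimality conditions are $s=Mz+q$, $z,s\ge0$, and $z^Ts=0$. Negating the first block row of $M+\Theta$ gives

$$K=\begin{bmatrix}-(Q+\Theta_x)&A^T\\A&\Theta_y\end{bmatrix}, \tag{3.2}$$

which is quasidefinite for every positive diagonal $\Theta$. The algorithm of §2 changes diagonal entries abruptly, by factors of $\lambda^2$. By [16] and Theorem 1.1, one static ordering nevertheless serves throughout.

A feasible starting point can be replaced by a bound on a solution. The device is an artificial variable, as in [11].

**Theorem 3.1.** *Suppose that the optimality conditions of (3.1) have a solution $(z^*,s^*)$ whose entries are at most a known number $R>0$. Put*

$$z^\circ=2R\,\mathbf 1,\qquad s^\circ=R(1+4\operatorname{tr}Q)\,\mathbf 1,\qquad \mu=z_1^\circ s_1^\circ,\qquad f=s^\circ-Mz^\circ-q.$$

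*Let $0<\epsilon\le1/2$ and $1\le k\le\sqrt N$. In any static ordering of (3.2), one can compute $z,s>0$ with*

$$z^Ts\le\epsilon\mu,\qquad s-Mz-q=\tau f,\qquad 0<\tau\le\epsilon,$$

*using $O(k\log(N/\epsilon))$ factorizations and $O(N^{2/3}k^{-1/3}\log^3N\,\log(N/\epsilon))$ solves and updates. For a suitable $k$, the total number of arithmetic operations is*

$$O\Big(\big(W+N^{1/2}W^{1/4}S^{3/4}\big)\log^4N\,\log(N/\epsilon)\Big). \tag{3.3}$$

*Proof.* Introduce a variable $\tau$ with slack $s_\tau$, and consider

$$s=Mz+\tau f+q,\qquad s_\tau=\mu+f^T(z^\circ-z).$$

The added row and column are skew-symmetric, so (2.1) holds for this system. At $(z,\tau)=(z^\circ,1)$, all $N+1$ products equal $\mu$. We apply Corollary 2.6(a) until the gap is at most $\epsilon\mu$. By block elimination, each solve for the enlarged system takes two solves with (3.2). The last pivot is $\theta_\tau+f^T(M+\Theta)^{-1}f>0$.

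The vector $d=z^\circ-z^*$ has entries in $[R,2R]$, and $f=s^\circ-s^*-Md$. Hence

$$f^Td=(s^\circ-s^*)^Td-d^TMd\ge4NR^2\operatorname{tr}Q-4NR^2\operatorname{tr}Q=0.$$

So $(z^*,0)$ is a complementary solution of the enlarged system, with $s_\tau\ge\mu$. Applying (2.1) to this solution and the final iterate shows that $\mu\tau$ is at most the final gap. Thus $\tau\le\epsilon$.

Since $S\ge N$, the total work is $O(kW+N^{2/3}k^{-1/3}S)$ times the logarithms in (3.3). Take

$$k=\max\{1,\ \sqrt N\,(S/W)^{3/4}\},$$

which is at most $\sqrt N$ because $S\le W$. This gives (3.3). □

Corollary 2.6(b) carries over in the same way. A bounded number of factorizations, with $O(N^{2/3+\eta})$ solves and updates, therefore suffices for any fixed inverse-polynomial $\epsilon$.

For comparison, partial updating with restarts costs $kW+NS/k$, which is at best of order $N^{1/2}W^{1/2}S^{1/2}$. The second term of (3.3) is smaller by the factor $(W/S)^{1/4}$. When $W\ge N^{2/3}S$, the whole problem costs only polylogarithmically many factorizations' worth of ordinary arithmetic. This conclusion holds, for instance, when a dense trailing block of order at least $N^{2/3}$ contains a fixed fraction of the entries of $L$.

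## 4. An example

Consider a linear program with one dense row:

$$\begin{array}{ll}\text{minimize}&(1+10/n)\sum_jx_j\\ \text{subject to}&(10/n)\sum_jx_j\ge9,\quad x\ge0.\end{array}$$

Its slacks are

$$s_j=1+\frac{10(1-y)}n\quad(j\le n),\qquad s_{n+1}=\frac{10}n\sum_jx_j-9.$$

At $x=\mathbf 1$ and $y=1$, all variables and slacks equal $1$, and the gap is $n+1$.

First, a constant reduction of the gap can force a very large change in the scaling. Feasibility gives $\sum_jx_j\ge0.9n$. Any feasible pair with gap at most $n/2$ therefore has $s_j\le5/9$ for $j\le n$, so that $y\ge2n/45$ and $s_{n+1}\le45/4$. The ratio $s_{n+1}/y$ falls from $1$ to $O(1/n)$, whichever path is followed.

Second, a constant tolerance is wasteful. On the usual central path, $s_j/x_j=\mu/x_j^2$ and $x_j\to0.9$. All $n$ of these ratios decrease in proportion to $\mu$. A method that keeps its diagonal within a constant factor of them makes order $n$ updates, on average, for each halving of the gap.

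The algorithm of §2 treats these two kinds of change differently. Take $\delta=1/2$. By symmetry $a_1=\dots=a_n$ in every phase, and Lemma 2.3 gives $|a_j|\le\max(4,\lambda^3/n)=O(1)$. For large $n$, none of these entries is ever updated. Their drift is absorbed by the inner iteration and then removed by the next factorization. Only the entry belonging to $y$ can change state.

## 5. Conclusions

Strong factorizability allows the diagonal of a quasidefinite matrix to be chosen freely once an ordering has been fixed. We have used this freedom to keep a diagonal that is wrong by polynomial factors. On a suitably chosen path, one factorization and about $N^{2/3}$ operations of the cost of a solve then reduce the gap by a constant factor.

The constants have not been optimized, and we report no computational experiments. We have also not analyzed rounding errors, which [16] shows to be a real concern for static orderings. Finally, we prove no lower bound. Whether $O(1)$ factorizations and about $\sqrt N$ solves can suffice to halve the gap remains open.

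## References

[1] J. M. Bennett, *Triangular factors of modified matrices*, Numer. Math., 7 (1965), pp. 217–221.

[2] T. A. Davis and W. W. Hager, *Modifying a sparse Cholesky factorization*, SIAM J. Matrix Anal. Appl., 20 (1999), pp. 606–627.

[3] S. Dong, G. Goranci, L. Li, S. Sachdeva, and G. Ye, *Fast algorithms for separable linear programs*, arXiv:2310.16351, 2023.

[4] S. Dong, Y. T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path*, arXiv:2011.05365, 2020.

[5] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017), pp. 532–544.

[6] J. Gondzio and F. N. C. Sobral, *Quasi-Newton approaches to interior point methods for quadratic problems*, Comput. Optim. Appl., 74 (2019), pp. 93–120.

[7] C. C. Gonzaga, *An algorithm for solving linear programming problems in $O(n^3L)$ operations*, in Progress in Mathematical Programming, N. Megiddo, ed., Springer, New York, 1989, pp. 1–28.

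[8] Y. Gu and Z. Song, *A faster small treewidth SDP solver*, arXiv:2211.06033, 2022.

[9] S. Jiang, R. Kyng, and G. Zöcklein, *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.

[10] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[11] M. Kojima, S. Mizuno, and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Programming, 44 (1989), pp. 1–26.

[12] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[13] R. D. C. Monteiro and I. Adler, *Interior path following primal-dual algorithms. Part II: Convex quadratic programming*, Math. Programming, 44 (1989), pp. 43–66.

[14] B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd, *OSQP: An operator splitting solver for quadratic programs*, Math. Program. Comput., 12 (2020), pp. 637–672.

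[15] P. M. Vaidya, *Speeding-up linear programming using fast matrix multiplication*, in Proc. 30th IEEE Symposium on Foundations of Computer Science, 1989, pp. 332–337.

[16] R. J. Vanderbei, *Symmetric quasidefinite matrices*, SIAM J. Optim., 5 (1995), pp. 100–113.
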